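\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Short proofs of the stability and tail theorems for a vacation queue
with impatient customers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two theorems of
\citet{Boumahdaf} on a single-server queue with vacations and impatient
customers. Under the two stability conditions of that paper, one induction
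and the ergodic theorem give the existence and uniqueness of the stationary
workload, and coupling from every finite initial workload. The coupling is
strong for every deterministic initial workload, and we determine exactly
the random ones for which it is strong. We then consider a steady state with
Poisson arrivals and exponential patience. When the vacation tail is
negligible, the workload and the residual service time have asymptotically
proportional tails as soon as either is long-tailed. Both directions follow
from one inequality, and two of the original hypotheses are not needed.
\end{abstract}

\section{Introduction}

A link that carries real-time traffic along with other flows can be modelled
by a queue in which customers have deadlines and the server takes vacations.
The workload of such a queue obeys a variant of Lindley's recursion. The
recursion is not monotone, because a larger workload may turn a customer
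away and so become the smaller one. \citet{Boumahdaf} states two theorems
about this model. The first gives a sufficient condition for stability under
stationary ergodic input. The second compares the tails of the workload and
of the residual service time, for Poisson arrivals and exponential patience.
We reprove both, starting from the recursion and using no result of that
paper.

The known proof of stability follows the one given by \citet{Moyal2010} for
the queue without vacations; \citet{Moyal2017} uses the same plan for several
servers. It has four steps. A monotone recursion is solved by the method of
\citet{Loynes}. The workload is compared with it. The theorem on renovating
events of \citet{Borovkov} then gives existence and coupling. Finally,
uniqueness is obtained by a separate argument with contracting events. We
replace these steps by one deterministic induction (Lemma~\ref{lem:clear}).
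It shows that, at certain indices, every trajectory that started below an
explicit level is zero. The level tends to infinity with the index, so the
same lemma gives existence, coupling from an arbitrary initial condition,
and hence uniqueness. We owe the one-step bound \eqref{eq:bound} to
\citet{Moyal2010} and \citet{Boumahdaf}, and the indices in question are
those of their renovating events. Restarting a recursion at such an index is
a classical idea, which also underlies coupling from the past
\citep{ProppWilson}.

The known proof of the tail theorem uses three lemmas, with a separate upper
estimate for each direction. It relies on a convolution lemma of
\citet{Smith}, which requires a regularity condition, and on an assumed bound
for the unknown tail. We use one inequality for both directions and need
neither hypothesis. The ingredients are classical. We split a convolution at
a level $h$, as \citet{FKZ} do systematically, and we control the remainder
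by Potter's bound \citep{BGT}, which we reprove. Once the integral equation
is known, the direct half is essentially the lemma of \citet{Breiman} on a
logarithmic scale. For related converse questions, see \citet{EG} and
\citet{JMRS}. We derive the integral equation by rate conservation
\citep{Miyazawa}, an integrated form of level crossing \citep{Brill}.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:stab} treats
stability. Section~\ref{sec:poisson} contains the integral equation and
Section~\ref{sec:tail} the tail theorem. The proofs are collected in the
Appendix.

\section{Description of the model}
\label{sec:model}

\subsection{The probability space}

Let $\theta$ be an invertible, measure-preserving and ergodic transformation
of a probability space $(\Omega,\mathcal A,\PP)$. Let
$\xi=(\tau,\sigma,D,V)$ have non-negative integrable coordinates, with
$\tau>0$, and put
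\[
\xi_n=(\tau_n,\sigma_n,D_n,V_n)=\xi\circ\theta^n,\qquad n\in\mathbb Z.
\]
Customer $n$ arrives at time $T_n$, where $T_0=0$ and $T_{n+1}-T_n=\tau_n$.
This customer has service time $\sigma_n$, and joins the queue if the
workload found on arrival is at most $D_n$. Service is in order of arrival.
The server takes a single vacation after each busy period. A vacation that
starts between arrivals $n$ and $n+1$ has length $V_n$.

\subsection{The workload sequence}

Let $W_n$ be the workload found by customer $n$, including any remaining
vacation time. When the workload runs out, a vacation starts only if someone
has joined since it last ran out. We record this information in a flag
$e_n\in\{0,1\}$. The workload and the flag just after arrival $n$ are
\[
A_n=W_n+\sigma_n\one_{W_n\le D_n},\qquad
\eta_n=\max(e_n,\one_{W_n\le D_n}),
\]
and
\begin{equation}
\label{eq:W}
(W_{n+1},e_{n+1})=
\begin{cases}
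(A_n-\tau_n,\ \eta_n) & \text{if } \tau_n<A_n,\\
([A_n+\eta_nV_n-\tau_n]^+,\ 0) & \text{if } \tau_n\ge A_n.
\end{cases}
\end{equation}
This is the recursion of \citet[Section~2.2]{Boumahdaf}, where $\eta_n$ is
written $\one_{N_n>0}$. The states $(0,0)$ and $(0,1)$ have the same
successor. We identify them, so that there is only one empty state.

The stability theorem of that paper concerns a recursion without the flag,
namely $Z^W_0=W$ and $Z^W_{n+1}=\varphi(Z^W_n,\xi_n)$, where
\[
\varphi(x,\xi)=
\begin{cases}
x+\sigma\one_{x\le D}-\tau & \text{if this number is positive},\\
[x+\sigma+V-\tau]^+ & \text{if } x\le D \text{ and } x+\sigma\le\tau.
\end{cases}
\]
The remaining case, $D<x\le\tau$, is left unspecified there. In that case the
queue moves to $0$ or to $[x+V-\tau]^+$, depending on the flag. We allow
$\varphi$ to be any measurable choice of a value in the closed interval
between these two. Since $x+\sigma\one_{x\le D}\le\max(x,\sigma+D)$, both
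$z_n=Z_n^W$ and $z_n=W_n$ satisfy
\begin{equation}
\label{eq:bound}
0\le z_{n+1}\le\bigl[\max(z_n,\sigma_n+D_n)+V_n-\tau_n\bigr]^+ .
\end{equation}

\section{Stability}
\label{sec:stab}

A \emph{stationary solution} is a finite random variable $U\ge0$ such that
$U\circ\theta=\varphi(U,\xi)$ a.s. The sequence $Z^W$ \emph{couples} with it
if, almost surely, $Z_n^W=U\circ\theta^n$ for all large $n$. The coupling is
\emph{strong} if, almost surely,
\begin{equation}
\label{eq:strong}
Z_n^W\circ\theta^{-n}=U\quad\text{for all large } n;
\end{equation}
see \citet{BorovkovFoss} and \citet{BB}.\footnote{Equivalently, almost surely
there is an $n$ with $Z^W_{n+k}\circ\theta^{-k}=U\circ\theta^n$ for all
$k\ge0$. For fixed $n$ this event is a shift of the event that the equality
in \eqref{eq:strong} holds from $n$ on, and both events increase with $n$.}

Define $(S_n)_{n\in\mathbb Z}$ by $S_0=0$ and $S_{n+1}-S_n=\tau_n-V_n$, and
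put
\[
Y=\Bigl[\,\sup_{j>0}\Bigl(\sigma_{-j}+D_{-j}
 +\sum_{i=1}^j(V_{-i}-\tau_{-i})\Bigr)\Bigr]^+
 =\Bigl[\,\sup_{k<0}(\sigma_k+D_k+S_k)\Bigr]^+ .
\]

\begin{definition}
An index $t\in\mathbb Z$ is \emph{clearing} if $Y\circ\theta^t=0$, that is,
if
\begin{equation}
\label{eq:clear}
\sigma_k+D_k+S_k\le S_t\quad\text{for all } k<t.
\end{equation}
In particular, $S_k\le S_t$ for all $k\le t$.
\end{definition}

\begin{lemma}
\label{lem:clear}
Let $t$ be clearing, let $m\le t$, and let $z_m,\dots,z_t\ge0$ satisfy
\eqref{eq:bound}. If $z_m+S_m\le S_t$, then $z_t=0$.
\end{lemma}

\begin{theorem}
\label{thm:stab}
Assume that $\EE(V-\tau)<0$ and $\PP(Y=0)>0$. Then there is an a.s.\ unique
stationary solution $U$, and $Z^W$ couples with it for every finite random
variable $W\ge0$. The coupling is strong if $W$ is integrable (in particular,
for every deterministic $W$), and also if $W\le Y$.
\end{theorem}

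This is Theorem~3.1 of \citet{Boumahdaf}.\footnote{The condition displayed
there has the misprint $V_{-j}$ for $V_{-i}$. Its proof identifies the
condition with $\PP(Y=0)>0$.} That theorem asserts strong coupling for all
$W$, while its proof treats $W\le Y$. If arbitrary random $W$ are allowed,
some restriction is necessary. The following complement gives strong coupling
in every case in which it is true.

\begin{proposition}
\label{prop:exact}
Under the assumptions of Theorem~\ref{thm:stab}, the coupling of $Z^W$ is
strong if and only if
\begin{equation}
\label{eq:crit}
W\circ\theta^{m}+T_{m}\to-\infty\quad\text{a.s.\ as } m\to-\infty.
\end{equation}
\end{proposition}

\begin{remark}
Condition \eqref{eq:crit} can fail. Let the $\tau_n$ be independent standard
exponential variables, and let $\sigma=D=1$ and $V=0$. The assumptions hold,
since $\{Y=0\}=\{\tau_{-1}\ge2\}$. Take $W=e^{\tau_0}$. The events
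$\{W\circ\theta^{-n}>2n\}$ are independent and have probabilities $1/(2n)$.
So infinitely many of them occur, whereas $T_{-n}\sim-n$.
\end{remark}

For the actual workload $W_n$, \citet{Boumahdaf} states stability only along
a subsequence. Our proof covers the whole sequence.

\begin{corollary}
\label{cor:W}
If $\EE(V-\tau)<0$ and $\PP(Y=0)>0$, the conclusions of
Theorem~\ref{thm:stab} and Proposition~\ref{prop:exact} hold for the pair
$(W_n,e_n)$ of \eqref{eq:W}, with $W_0=W$ and any initial flag.
\end{corollary}

\section{The case of Poisson arrivals and exponential patience}
\label{sec:poisson}

From now on the $\xi_n$ are i.i.d.\ with independent coordinates. The
variables $\tau$ and $D$ are exponential with rates $\lambda>0$ and
$\gamma>0$. The variables $\sigma$ and $V$ have distribution functions
$B(\cdot)$ and $V(\cdot)$, with means $\beta,\vartheta\in(0,\infty)$. A bar
denotes a tail, and the integrated tail distributions are given by
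\[
\bar B^r(x)=\frac{\EE(\sigma-x)^+}{\beta},\qquad
\bar V^r(x)=\frac{\EE(V-x)^+}{\vartheta},\qquad x\ge0.
\]
\emph{The tail of a distribution on $[0,\infty)$ equals $1$ at negative
arguments.}

As in \citet{Boumahdaf}, we suppose that the workload has a steady-state
distribution $F$. We use only the following property: for some state
$(W_0,e_0)$ independent of $\xi_0$, both $W_0$ and $W_1$ have law
$F$.\footnote{A stationary regime has this property. So does any limit in law
of $W_n$, if the initial state is independent of the input. Indeed,
$(W_n,e_n)$ converges in law along a subsequence. At each fixed state, the
next workload is a.s.\ continuous in the state, because $\tau$ and $D$ have
no atoms. One can therefore pass to the limit in \eqref{eq:W}.}
Let $I=\eta_0\one_{\tau_0\ge A_0}$ be the indicator that a vacation starts
between arrivals $0$ and $1$, and put
\[
\rho_1=\lambda\beta,\qquad
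\rho_2=\lambda\,\PP(I=1)\,\vartheta,\qquad
f^*(\gamma)=\int_{[0,\infty)}e^{-\gamma u}\,dF(u)>0 .
\]

\begin{proposition}
\label{prop:eq}
For all $x\ge0$,
\begin{equation}
\label{eq:int}
\bar F(x)=\rho_2\bar V^r(x)
+\rho_1\int_{[0,\infty)}\bar B^r(x-u)\,e^{-\gamma u}\,dF(u).
\end{equation}
\end{proposition}

This is the tail form of the integral equation of \citet{Boumahdaf}. The
value of the constant $\rho_2\ge0$ plays no role in what follows.

\section{Tail behaviour of the waiting time distribution}
\label{sec:tail}

A non-increasing function $g:\mathbb R\to(0,1]$ is \emph{long-tailed} if
$g(x-h)\sim g(x)$ as $x\to\infty$, for every $h>0$. The class $\mathcal L$
consists of the distributions whose tail has this property. Consider the
conditions
\begin{description}
\item[H.1] $\bar V^r(x)=o(\bar B^r(x))$ as $x\to\infty$;
\item[H.2] $\bar V^r(x)=o(\bar F(x))$ as $x\to\infty$.
\end{description}

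\begin{theorem}
\label{thm:tail}
In the setting of Section~\ref{sec:poisson}, let
$H=\rho_1f^*(\gamma)\bar B^r+\rho_2\bar V^r$. If either $H$ or $\bar F$ is
long-tailed, then $\bar F(x)\sim H(x)$ as $x\to\infty$.

In particular, suppose that $B^r\in\mathcal L$ and \textup{H.1} holds, or
that $F\in\mathcal L$ and \textup{H.2} holds. Then both $F$ and $B^r$ belong
to $\mathcal L$, and
\begin{equation}
\label{eq:equiv}
\bar F(x)\sim\rho_1f^*(\gamma)\bar B^r(x),\qquad x\to\infty.
\end{equation}
\end{theorem}

The only auxiliary estimate is the following form of Potter's bound.

\begin{lemma}
\label{lem:potter}
If $g$ is long-tailed, there is a constant $C$ such that
$g(x-u)\le Ce^{\gamma u}g(x)$ for all $x\in\mathbb R$ and $u\ge0$.
\end{lemma}

\begin{remark}
The second part of Theorem~\ref{thm:tail} contains Theorem~6.1 of
\citet{Boumahdaf}. That theorem also assumes Smith's regularity condition and
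a hypothesis H.3, namely that $\bar F/\bar B$ is bounded (its proof uses
$\bar F/\bar B^r$). We use neither, nor the condition $\rho_1+\rho_2<1$
imposed there.
\end{remark}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:clear}}

Adding $S_{n+1}$ to \eqref{eq:bound} gives
\[
z_{n+1}+S_{n+1}\le\max\bigl(z_n+S_n,\ \sigma_n+D_n+S_n,\ S_{n+1}\bigr).
\]
For $n<t$, the last two terms are at most $S_t$ by \eqref{eq:clear}. By
induction, $z_n+S_n\le S_t$ for $m\le n\le t$. Taking $n=t$ gives
$z_t=0$. \qed

\subsection{Proof of Theorem~\ref{thm:stab}}

By Birkhoff's theorem, almost surely $S_n/n\to\EE(\tau-V)>0$ as
$n\to\pm\infty$, and the clearing indices are unbounded in both directions.
Call a sequence a \emph{trajectory} if it satisfies
$z_{n+1}=\varphi(z_n,\xi_n)$. Two trajectories that meet agree from then on.

\paragraph{Existence.}
Let $U_n$ be the value at $n$ of the trajectory started from $0$ at the last
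clearing index $m\le n$. This definition commutes with the shift, so
$U_n=U\circ\theta^n$ with $U=U_0$. If $m<t$ are consecutive clearing indices,
then $S_m\le S_t$. By Lemma~\ref{lem:clear}, the trajectory started from $0$
at $m$ takes the value $0=U_t$ at $t$. Hence $(U_n)_{n\in\mathbb Z}$ is a
single trajectory, and $U$ is a stationary solution.

\paragraph{Coupling.}
Given a finite $W\ge0$, choose a clearing index $t\ge0$ with $S_t\ge W$. The
lemma, with $m=0$, gives $Z_t^W=0=U_t$.

\paragraph{Uniqueness.}
If $U'$ is a stationary solution, then $Z^{U'}_n=U'\circ\theta^n$. By
coupling,
\[
\PP(U'\ne U)=\PP(Z_n^{U'}\ne U_n)\to0 .
\]

\paragraph{Strong coupling.}
Fix a clearing index $t\le0$. We claim that $W\circ\theta^m+S_m\le S_t$ for
all sufficiently negative $m$. If $W$ is integrable, then
$W\circ\theta^m/m\to0$ by Birkhoff's theorem, so the left side tends to
$-\infty$. If $W\le Y$, then for all $m\le t$
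\[
W\circ\theta^m+S_m\le
\max\Bigl(S_m,\ \sup_{k<m}(\sigma_k+D_k+S_k)\Bigr)\le S_t .
\]
This proves the claim. By the lemma, the trajectory started from
$W\circ\theta^m$ at such an $m$ vanishes at $t$, and so equals $U$ at index
$0$. With $m=-n$, this is \eqref{eq:strong}. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}

Along a trajectory, $z_{j+1}+T_{j+1}\ge z_j+T_j$, with equality whenever
$z_j>D_j+\tau_j$. Let $z$ be the trajectory started from $W\circ\theta^m$ at
index $m$.

Assume \eqref{eq:crit} and fix a clearing index $t\le0$. Since $D+\tau$ is
integrable, there is $k\le t$ such that $D_j+\tau_j+S_j\le S_t$ for all
$j<k$. All sufficiently negative $m$ satisfy $m<k$ and $z_m+T_m<T_k$. For
such $m$, some $j\in[m,k)$ has $z_j\le D_j+\tau_j$, since otherwise
$z_k=z_m+T_m-T_k<0$. Lemma~\ref{lem:clear}, applied from this $j$, gives
$z_t=0$. Hence $z_0=U$.

Conversely, assume \eqref{eq:strong}. By stationarity, almost surely, for
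every index $t$ we have $z_t=U_t$ once $m$ is sufficiently negative. If $t$
is clearing, then $U_t=0$, so $W\circ\theta^m+T_m\le T_t$ for these $m$.
Letting $t\to-\infty$ through clearing indices gives \eqref{eq:crit}. \qed

\subsection{Proof of Corollary~\ref{cor:W}}

The two preceding proofs use three facts about the recursion. They are the
bound \eqref{eq:bound}, the stated property of $z_j+T_j$, and the fact that
only one state has zero workload. All three hold for \eqref{eq:W}, so the
proofs apply unchanged to trajectories of the pair. \qed

\subsection{Proof of Proposition~\ref{prop:eq}}

Let $w(t)$ be the value of $W_1$ given by \eqref{eq:W} when $\tau_0$ is
replaced by $t$. The path $w$ is independent of $\tau_0$. It starts from
$A_0$ and decreases at unit rate while it is positive, apart from a jump from
$0$ to $\eta_0V_0$ at time $A_0$. Adding up the changes caused by the
arrival, by the vacation and by the decrease, we get for $x\ge0$
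\[
(W_1-x)^+-(W_0-x)^+
=\one_{W_0\le D_0}\bigl(\sigma_0-(x-W_0)^+\bigr)^+
+I\,(V_0-x)^+-\int_0^{\tau_0}\one_{w(t)>x}\,dt .
\]
The left side is a difference of two variables with the same law, and its
modulus is at most $\sigma_0+V_0+\tau_0$. It therefore has mean zero: replace
each of the two variables by its minimum with $L$, and let $L\to\infty$ using
dominated convergence.

By independence, the first term on the right has mean
$\beta\int\bar B^r(x-u)e^{-\gamma u}\,dF(u)$. The second has mean
$\PP(I=1)\,\vartheta\,\bar V^r(x)$, because $I$ is independent of $V_0$.
Since $\tau_0$ is exponential and $w(\tau_0)=W_1$, the integral has mean
\[
\int_0^\infty e^{-\lambda t}\,\PP(w(t)>x)\,dt
=\frac{\PP(w(\tau_0)>x)}{\lambda}=\frac{\bar F(x)}{\lambda}.
\]
Multiplying by $\lambda$ gives \eqref{eq:int}. \qed

\subsection{Proof of Lemma~\ref{lem:potter}}

Choose $a$ such that $g(x-1)\le e^\gamma g(x)$ for $x\ge a$, and put
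$g_0(x)=g(\max(x,a))$. Then $g(a)g\le g_0\le g$, and
$g_0(x-1)\le e^\gamma g_0(x)$ for every real $x$. Iterating
$\lceil u\rceil$ times gives
\[
g(a)\,g(x-u)\le g_0(x-\lceil u\rceil)\le e^{\gamma(u+1)}g(x).
\]
So we may take $C=e^\gamma/g(a)$. \qed

\subsection{Proof of Theorem~\ref{thm:tail}}

Since $\bar B^r(x-u)\ge\bar B^r(x)$, equation \eqref{eq:int} gives
$H(x)\le\bar F(x)$ for $x\ge0$. The same holds for $x<0$, where
$H(x)=H(0)\le1$.

Let $g$ be whichever of $H$ and $\bar F$ is assumed to be long-tailed. In
both cases $\rho_1f^*(\gamma)\bar B^r\le g$. By Lemma~\ref{lem:potter}, there
is a constant $K$ such that
\[
\rho_1\bar B^r(x-u)\,e^{-\gamma u}\le K g(x),\qquad x,u\ge0 .
\]
Fix $h>0$. In \eqref{eq:int}, use this bound for $u>h$, and use
$\bar B^r(x-u)\le\bar B^r(x-h)$ for $u\le h$. As
$\bar V^r(x)\le\bar V^r(x-h)$, we obtain
\begin{equation}
\label{eq:key}
H(x)\le\bar F(x)\le H(x-h)+K\bar F(h)\,g(x),\qquad x\ge0 .
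\end{equation}
Divide by $g(x)\sim g(x-h)$ and let $x\to\infty$. This gives
\[
\limsup_{x\to\infty}\frac{\bar F(x)}{H(x)}\le1+K\bar F(h)
\quad\text{if } g=H,\qquad
\liminf_{x\to\infty}\frac{H(x)}{\bar F(x)}\ge1-K\bar F(h)
\quad\text{if } g=\bar F .
\]
Letting $h\to\infty$ and using $H\le\bar F$, we get $\bar F\sim H$ in both
cases.

If $B^r\in\mathcal L$ and H.1 holds, then $H\sim\rho_1f^*(\gamma)\bar B^r$.
So $H$ is long-tailed, and \eqref{eq:equiv} follows. If $F\in\mathcal L$ and
H.2 holds, then $\rho_1f^*(\gamma)\bar B^r=H-\rho_2\bar V^r\sim\bar F$, which
is again \eqref{eq:equiv}. Finally, \eqref{eq:equiv} carries membership of
$\mathcal L$ from either distribution to the other. \qed

\begin{thebibliography}{99}

\bibitem[Baccelli and Br\'emaud(2003)]{BB}
F.~Baccelli and P.~Br\'emaud.
\emph{Elements of Queueing Theory}. Springer, 2nd edition, 2003.

\bibitem[Bingham et~al.(1987)]{BGT}
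N.~H. Bingham, C.~M. Goldie and J.~L. Teugels.
\emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Borovkov(1978)]{Borovkov}
A.~A. Borovkov.
Ergodicity and stability theorems for a class of stochastic equations and
their applications. \emph{Theory Probab. Appl.}, 23, 1978.

\bibitem[Borovkov and Foss(1992)]{BorovkovFoss}
A.~A. Borovkov and S.~G. Foss.
Stochastically recursive sequences and their generalizations.
\emph{Siberian Adv. Math.}, 2(1):16--81, 1992.

\bibitem[Boumahdaf(2016)]{Boumahdaf}
A.~Boumahdaf.
Modeling and study a general vacation queuing system with impatience
customers. arXiv:1604.00621, 2016.

\bibitem[Breiman(1965)]{Breiman}
L.~Breiman.
On some limit theorems similar to the arc-sin law.
\emph{Teor. Verojatnost. i Primenen.}, 10:351--360, 1965.

\bibitem[Brill(2008)]{Brill}
P.~H. Brill.
\emph{Level Crossing Methods in Stochastic Models}. Springer, 2008.

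\bibitem[Embrechts and Goldie(1980)]{EG}
P.~Embrechts and C.~M. Goldie.
On closure and factorization properties of subexponential and related
distributions. \emph{J. Austral. Math. Soc. Ser. A}, 29:243--256, 1980.

\bibitem[Foss et~al.(2008)]{FKZ}
S.~Foss, D.~Korshunov and S.~Zachary.
Convolutions of long-tailed and subexponential distributions.
arXiv:0810.1994, 2008.

\bibitem[Jacobsen et~al.(2009)]{JMRS}
M.~Jacobsen, T.~Mikosch, J.~Rosi\'nski and G.~Samorodnitsky.
Inverse problems for regular variation of linear filters, a cancellation
property for $\sigma$-finite measures and identification of stable laws.
\emph{Ann. Appl. Probab.}, 19(1):210--242, 2009.

\bibitem[Loynes(1962)]{Loynes}
R.~M. Loynes.
The stability of a queue with non-independent inter-arrival and service
times. \emph{Proc. Cambridge Philos. Soc.}, 58:497--520, 1962.

\bibitem[Miyazawa(1994)]{Miyazawa}
M.~Miyazawa.
Rate conservation laws: a survey. \emph{Queueing Systems}, 15:1--58, 1994.

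\bibitem[Moyal(2010)]{Moyal2010}
P.~Moyal.
The queue with impatience: construction of the stationary workload under
FIFO. \emph{J. Appl. Probab.}, 47, 2010. Preprint version: arXiv:0802.2495.

\bibitem[Moyal(2017)]{Moyal2017}
P.~Moyal.
Coupling in the queue with impatience: case of several servers.
arXiv:1711.02931, 2017.

\bibitem[Propp and Wilson(1996)]{ProppWilson}
J.~G. Propp and D.~B. Wilson.
Exact sampling with coupled Markov chains and applications to statistical
mechanics. \emph{Random Structures Algorithms}, 9:223--252, 1996.

\bibitem[Smith(1972)]{Smith}
W.~L. Smith.
On the tails of queueing-time distributions. Institute of Statistics Mimeo
Series, University of North Carolina, 1972.

\end{thebibliography}

\end{document}
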